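# Inapproximability of Discrete Energy Minimization: Two Labels, Pixel Grids, and the Optimal Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Shekhovtsov and Huber proved that energy minimization is exp-APX-complete with two labels on general graphs and with three labels on planar graphs. They left the planar 2-label case open. Which models are this hard, and what ratio can actually be guaranteed? We show that two labels suffice, even on subgraphs of the pixel grid of maximum degree three. We then classify every choice of horizontal and vertical interactions on the grid, for any fixed number of labels and with no symmetry assumption. Each model is either solved exactly by dynamic programming, minimum cut or matching, or is exp-APX-complete. A second dichotomy covers all graph classes closed under topological minors. In every hard case we determine the best ratio under the Exponential Time Hypothesis. For inputs of $N$ bits, it is $2^{\Theta(N/\log N)}$ on general graphs and $2^{\Theta(N/\log^2N)}$ on planar graphs and grids.

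**Keywords:** energy minimization, exp-APX, QPBO, planar graph, grid, dichotomy, submodularity, matching

## 1 Introduction

MAP inference in a pairwise Markov random field on a graph $G=(V,E)$ with label set $L$ amounts to minimizing

$$f(x)=\sum_{u\in V}f_u(x_u)+\sum_{uv\in E}f_{uv}(x_u,x_v),\qquad x\in L^V. \tag{1}$$

The case $|L|=2$ is quadratic pseudo-Boolean optimization (QPBO). Li, Shekhovtsov and Huber [1] proved that QPBO is exp-APX-complete (their Theorem 3.1), as is the planar problem with three labels (their Theorem 4.1). They asked whether the planar 2-label problem has a constant-ratio approximation.

A typical vision model is much more restricted than the problems in those theorems. Its graph is a pixel grid, its interactions come from a short fixed list, and the image determines only the unary terms and the edge weights. We strengthen the theorems of [1] in three ways, the last of which covers all such models.

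**General case** (Section 3). Completeness in exp-APX excludes ratios $2^{N^c}$ for some unspecified $c>0$. We locate the threshold for the logarithm of the ratio at $N/\log N$, with matching upper and conditional lower bounds.

**Planar 2-label case** (Section 4). This problem is exp-APX-complete, which answers the question of [1] and implies both of its main theorems. Its threshold is $N/\log^2N$.

**Subclass problems** (Section 5). Our principal result classifies the weighted pairwise models with arbitrary unary terms on the 4-connected grid. Three algorithms account for all tractable cases, and every other case is exp-APX-complete. Table 1 summarizes this classification and its counterpart for graph classes.

| Graphs | Interactions in PO | All other interactions |
|---|---|---|
| bounded treewidth | all | none |
| square grids | chain, cut or matching type | exp-APX-complete, threshold $N/\log^2N$ |
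| planar | submodular | exp-APX-complete, threshold $N/\log^2N$ |
| all | submodular | exp-APX-complete, threshold $N/\log N$ |

*Table 1. Complexity with arbitrary unary terms and nonnegative edge weights.*

### 1.1 Related Work

Barahona [3] proved that the planar Ising model with fields is NP-hard. Fox-Epstein et al. [4] ruled out multiplicative approximation for planar minimization with three labels and listed two labels as a direction for further study. De las Cuevas and Cubitt [5] showed that the 2D Ising model with fields reproduces the low-energy spectrum of any spin model. Our reductions follow their principle of enforcing a computation by penalties and charging its output through unary terms. The completeness assertion of Theorem 4.1 is a short step from [1] and [5]. The grid classification and the thresholds need further arguments.

For exact minimization with arbitrary unary terms, Kolmogorov and Živný [7], extending Deineko et al. [6], showed that a finite-valued language is NP-hard unless it is submodular for some order of the labels. The closest classification to ours is that of Fulla and Živný [8], who proved that planarity creates no additional tractable case. The boundary in the last two rows of Table 1 is therefore known for exact minimization. Those results do not give exp-APX-completeness or the optimal ratio. Nor do they apply to the grid, where the boundary is different.

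We borrow several tools. The study of interactions through ordered pairs of labels comes from [7, 9], and the crossover made of three exclusive-or gates is classical [10]. Submodular pairwise energies reduce to minimum cut [11, 12], also when the label order varies between nodes [13].

## 2 Definitions and Notation

We use PO, exp-APX, performance ratio and AP-reduction as in [1, 2]. The label set is fixed and finite. An instance lists its graph and the integer tables of all its terms in binary. Its length is $N$ and its number of nodes is $n$.

The measure of a labeling is $\max\{1,f(x)\}$, so positivity need not be checked. All our hard instances satisfy $f\ge1$. The results thus also hold under the convention of [1] that the energy is positive.

**Definition 2.1 (Threshold).** A problem has *threshold* $N/\log^\rho N$ if the following hold.

1. For every $\varepsilon>0$, some polynomial-time algorithm has ratio $2^{\varepsilon N/\log^\rho N}$.
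2. Under ETH, no polynomial-time algorithm has ratio $2^{o(N/\log^\rho N)}$.
3. Unless P = NP, no polynomial-time algorithm has ratio $2^{N^{1-\varepsilon}}$ for any $\varepsilon>0$.

We use the Exponential Time Hypothesis (ETH) in the form provided by the sparsification lemma [14]: for some $\delta>0$, 3-SAT with $m$ clauses cannot be decided in time $O(2^{\delta m})$.

An *interaction* is a function $g\colon L^2\to\mathbb Z$, and $g^\top$ is its transpose. A *pair* is an ordered pair $s=(a,b)$ of distinct labels, and its *reversal* is $\bar s=(b,a)$. For a function $\varphi$ on $L$, write $\varphi[s]=\varphi(b)-\varphi(a)$. For a second pair $t=(c,c')$, put

$$\varphi_{g,t}(a)=g(a,c)-g(a,c'),\qquad \Delta_g(s,t)=\varphi_{g,t}[s].$$

Then $\Delta_g(s,t)=\Delta_{g^\top}(t,s)$, and reversing either pair changes the sign.

**Definition 2.2 (Submodularity).** A set $\Gamma$ of interactions is *submodular* if $L$ has a linear order such that $\Delta_g(s,t)\ge0$ for all $g\in\Gamma$ and all increasing pairs $s,t$. It is *supermodular* if the same holds with $\le0$.

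A graph is *subcubic* if its maximum degree is at most three.

## 3 The Optimal Ratio for the General Case

**Theorem 3.1.** For every $k\ge2$, $k$-label energy minimization has threshold $N/\log N$.

*Proof Sketch.* (All full proofs are in Appendix A.)

1. At most $r$ terms can occupy more than $N/r$ bits each. For $r=O(\log N)$, we can minimize their sum exactly.
2. A formula with $m$ clauses yields $O(m)$ terms of $O(\ell)$ bits and a gap of $2^\ell$. Taking $\ell\approx2^{\delta m}$ matches the upper bound.

In particular, a ratio of $2^{o(N)}$ is attainable. The exclusion of "sub-exponential" ratios in [1] should be read as referring to $2^{N^{o(1)}}$.

## 4 Inapproximability for the Planar 2-Label Case

**Theorem 4.1.** For every $k\ge2$, planar $k$-label energy minimization is exp-APX-complete with threshold $N/\log^2N$. This remains true on subcubic subgraphs of the square grid.

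*Proof Sketch.*

1. We express a circuit that evaluates a QPBO instance by exactly-one constraints.
2. We draw the constraints on a grid of quadratic area, remove the crossings, and enforce the constraints along paths.
3. The quadratic area costs a second logarithm in the lower bound. Planar separators gain the same factor in the upper bound.

## 5 Complexity of Subclass Problems

In this section the unary terms are arbitrary. Each pairwise term is $w_{uv}\,g_{uv}(x_u,x_v)$, where $w_{uv}$ is a nonnegative integer and $g_{uv}$ belongs to a fixed, finite, nonempty set.

### 5.1 Graph Classes

Let $\mathcal G$ be a graph class that is recognizable in polynomial time and closed under topological minors. Examples are the minor-closed classes and the graphs of a given maximum degree. Every edge may use any interaction from a set $\Gamma$ in either orientation, so we take $\Gamma$ closed under transposition.

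**Theorem 5.1.** If $\mathcal G$ has bounded treewidth or $\Gamma$ is submodular, the problem is in PO. Otherwise it is exp-APX-complete. Its threshold is then $N/\log N$ if $\mathcal G$ contains all subcubic graphs, and $N/\log^2N$ if it does not.

*Proof Sketch.* A non-submodular $\Gamma$ expresses negation along a path. A class of unbounded treewidth contains all planar subcubic graphs, so the construction for Theorem 4.1 applies.

### 5.2 Pixel Grids

A *grid model* consists of two sets of interactions, $\Gamma_\rightarrow$ and $\Gamma_\uparrow$. Its instances are square grids in which the edge from $p$ to $p+d$ carries $w\,g(x_p,x_{p+d})$ for some $g\in\Gamma_d$. The sets need not be equal or closed under transposition. We put $\Gamma_{-d}=\{g^\top:g\in\Gamma_d\}$, so that $d$ may be any of the four directions.

A pair $s$ is *$d$-active* if $\Delta_g(s,t)\ne0$ for some $g\in\Gamma_d$ and some pair $t$. Informally, the neighbor in direction $d$ can tell its two labels apart.

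**Definition 5.2 (Tractable Types).** A grid model is of

- *chain type* if there is a direction in which no pair is active;
- *matching type* if every pair is active in at most two directions;
- *cut type* if $L$ has a partition into linearly ordered blocks with two properties:
  1. Each block $B$ has a direction $d(B)$ such that pairs inside $B$ are inactive in the other three directions.
  2. For each $d\in\{\rightarrow,\uparrow\}$ there is a sign $\eta_d\in\{\pm1\}$ such that $\eta_d\Delta_g(s,t)\ge0$ whenever $g\in\Gamma_d$ and both $s$ and $t$ go from a lower block to a higher block.

These conditions can be checked directly from the tables.

**Theorem 5.3.** A grid model of chain, matching or cut type is in PO. Every other grid model is exp-APX-complete with threshold $N/\log^2N$.

*Proof Sketch.*

1. If the model is not of chain type, a bit can be transmitted along any lattice path, up to negation.
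2. If it is not of matching type, a bit can branch in three directions.
3. Suppose that we cannot choose whether a transmission negates its bit. Then the signs of all transmissions are consistent, and we extract the ordered blocks of the cut type.
4. In the remaining case we can implement circuits.

The matching type cannot be omitted. Take the four directions as labels, and reward two neighbors for pointing at each other. Every pair is active in exactly two directions. A partition of cut type would therefore consist of singletons, and the sign condition would force each of the four labels to be first or last. This dimer model is in PO on the grid, although its interactions are exp-APX-complete on planar graphs by Theorem 5.1.

For symmetric models, varying weights are unnecessary.

**Theorem 5.4.** Let $\Gamma_\rightarrow=\Gamma_\uparrow=\Gamma$ be closed under transposition. If $\Gamma$ is submodular or supermodular, the grid model is in PO. Otherwise it is exp-APX-complete with threshold $N/\log^2N$, even when all edges of the grid have the same weight.

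This classifies $\sum_pf_p(x_p)+\lambda\sum_{pq}g(x_p,x_q)$ for every symmetric $g$. For example, the Potts interaction $g(a,b)=[a\ne b]$ is hard with three or more labels. Indeed, any $a<b<c$ give $\Delta_g((a,b),(a,b))=2$ and $\Delta_g((a,b),(b,c))=-1$.

**Corollary 5.5.** In every hard case of Theorems 4.1, 5.1, 5.3 and 5.4, and for every $\varepsilon>0$, approximation within $n^{1-\varepsilon}$ is NP-hard even when all table entries are bounded by a constant.

## 6 Discussion

**Signs of the terms matter for ratios.** As in the QPBO theorem of [1], individual terms may be negative. With nonnegative terms, the 2-label problem is weighted Min 2CNF Deletion, which admits much better ratios [15], and the Potts model has a 2-approximation [16].

**The classifications also govern exact inference.** Adding constants preserves minimizers. Exact minimization is therefore NP-hard in all our hard cases even with small nonnegative unary terms.

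**Zero weights are used in Theorem 5.3.** Theorem 5.4 removes them for symmetric models. We do not classify asymmetric models with a single common weight.

## 7 Conclusion

Exp-APX-completeness holds for planar 2-label energies and for every weighted grid model outside three explicit tractable types. Under ETH, planarity improves the exponent of the best ratio by exactly one logarithmic factor. Grid models with higher-order interactions are a natural next case.

## Appendix A. Formal Proofs

### A.1 From Circuits to Energies

A *network* is a subcubic graph whose edge set is partitioned into single edges and triangles, called *constraints*. Its vertices have nonnegative integer weights $c_v$. A Boolean assignment $y$ satisfies a constraint if exactly one vertex of the constraint has value 1. Let $\operatorname{viol}(y)$ count the violated constraints, and put $c(y)=\sum_vc_vy_v$. We call $y$ *valid* if $\operatorname{viol}(y)=0$.

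A network has *side* $k$ if it is given together with a subdivision that is a subgraph of the $k\times k$ grid.

**Lemma A.1.** Given an AND/NOT circuit of size $m$, one can construct in polynomial time a network with a vertex for each input and gate, whose valid assignments restrict to exactly the computations of the circuit. The network can be chosen either to have $O(m)$ vertices or to have side $O(m)$.

*Proof.* An edge expresses negation, and a path of two edges expresses equality. A triangle on $\neg a,p,q$ expresses $a=p+q$. Consider

$$a=p+q,\qquad b=q+r,\qquad z=r+p. \tag{2}$$

At most one of $p,q,r$ equals 1. The four solutions cover all values of $(a,b)$, and they satisfy $z=a\oplus b$ and $q=a\wedge b$. The gadget is planar with $a,b,z$ on its outer face.

Use (2) for each AND gate. To reduce degrees, replace each variable by a subcubic tree of equalities with one leaf for each constraint containing it. This operation can be done within a plane drawing. We obtain a network with $O(m)$ vertices.

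For a crossover, place terminals $a,b,a',b'$ in this cyclic order around a variable $z$. In three of the four sectors, use (2) to impose

$$z=a\oplus b,\qquad z=b\oplus a',\qquad z=a'\oplus b'.$$

These equations are solvable exactly when $a=a'$ and $b=b'$. After degree reduction, this is a fixed plane network with four pendant terminals.

Now contract the triangles of the circuit's network. Put the $i$-th vertex at $(3i,0)$ and reserve columns $3i-1,3i,3i+1$ for its edges. Route each edge up one reserved column, along a row of its own, and down another reserved column. This drawing has side $O(m)$, and each crossing involves one horizontal and one vertical segment.

Magnify by a constant, restore the triangles, and insert a fixed grid drawing of the subdivided crossover at each crossing. The crossovers cut each edge into pieces. Make one piece a negation and the others equalities. ∎

A *signal* along a path $v_0,\dots,v_j$ is a sequence of pairs $s_0,\dots,s_j$ such that $\Delta_{g_i}(s_{i-1},s_i)>0$ for some interaction $g_i$ allowed on $(v_{i-1},v_i)$. Reversing every pair gives another signal, and so does traversing a signal backwards.

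A *layout* of a network $H$ in a graph $G$ of maximum degree at most four consists of a subdivision of $H$ in $G$, a pair $s_*$, and a signal from $s_*$ to $\bar s_*$ along each subdivided edge.

**Lemma A.2.** Given a layout and an integer $M\ge1$, one can construct in polynomial time an energy $f$ on $G$ with allowed interactions, and a decoding map $x\mapsto y(x)$, such that:

1. every labeling satisfies $f(x)\ge c(y(x))+M\operatorname{viol}(y(x))$;
2. every valid $y$ equals $y(x)$ for some $x$ with $f(x)=c(y)$.

All entries have absolute value $O(M+\max_vc_v)$. The edges of the subdivision have weight $2M$ and the others have weight 0. If the subdivision is induced, all edges can instead have weight $2M$.

*Proof.* We give each node a list of labels and first define $f$ on these lists. A vertex $v$ of $H$ gets the two labels of $s_*$, which encode $y_v=0$ and $y_v=1$. An interior node of a path gets the two labels of its pair. Every other node gets a single label.

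Along a path, let $z_i\in\{0,1\}$ indicate which label of $s_i$ is used, and put $\Delta_i=\Delta_{g_i}(s_{i-1},s_i)\ge1$. The coefficient of $z_{i-1}z_i$ in $g_i$ is $-\Delta_i$. Hence

$$2Mg_i=M\Delta_i\,[z_{i-1}\ne z_i]+\text{an integer affine function of }z_{i-1},z_i.$$

Cancel the affine function by unary terms. The signal ends in $\bar s_*$, so minimizing over the interior of the path for $uv$ gives $J_{uv}[y_u=y_v]$, where $J_{uv}=M\min_i\Delta_i\ge M$. Adding the unary terms $J_{uv}(y_u+y_v-1)$ turns this into $2J_{uv}y_uy_v$.

For each constraint $C$, add $M(1-\sum_{v\in C}y_v)$. The constraint now contributes

$$M\Big(1-\sum_{v\in C}y_v\Big)+\sum_{\{u,v\}\subseteq C}2J_{uv}y_uy_v.$$

If $j$ of its vertices have value 1, this is at least $M(j-1)^2$, and it is zero for $j=1$. Finally add $c(y)$. Both claims now hold for labelings within the lists.

If the subdivision is induced, every other edge has an endpoint with a one-element list. On the lists its term depends on at most one variable, so we can give it weight $2M$ and cancel it.

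For a label $a$ outside the list of $u$, let $f_u(a)$ exceed the unary cost of the first listed label by $2\sum_v\max|f_{uv}|$. Replacing $a$ by that label never increases the energy. Define $y(x)$ after all such replacements. The bound on the entries follows from the bounded degree. ∎

### A.2 Completeness and Thresholds

**Lemma A.3.** Suppose that for every network of side $k$, a layout in an admissible graph with $O(k^2)$ nodes can be computed in polynomial time. Then the problem is exp-APX-complete, satisfies parts 2 and 3 of Definition 2.1 with $\rho=2$, and satisfies Corollary 5.5. If every network has a polynomial-time computable layout of linear size, part 2 holds with $\rho=1$.

*Proof.* *Completeness.* Every labeling is feasible and has measure $2^{O(N)}$, so the problem is in exp-APX. We reduce from QPBO, which is exp-APX-hard by [1, Theorem 3.1].

Given an instance with measure $\mu(\tau)$, build a circuit that computes the binary digits of $\mu(\tau)$ from $\tau$. In its network, give weight $2^i$ to digit $i$ and weight 0 to all other vertices. Apply Lemma A.2 with $M$ an upper bound on $\mu$, and let $\tau(x)$ be the input part of $y(x)$.

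If $y(x)$ is valid, then $f(x)\ge c(y(x))=\mu(\tau(x))$. Otherwise $f(x)\ge M\ge\mu(\tau(x))$. Part 2 of Lemma A.2 then gives $\min f=\min\mu\ge1$. Decoding does not increase the performance ratio, so this is an AP-reduction with constant 1.

*Lower bounds.* Given a 3-CNF formula with $m$ clauses, build a circuit of size $O(m)$ that outputs 1 exactly on the non-satisfying assignments. Give the output weight $M=2^\ell$, apply Lemma A.2, and add 1 to the energy. The minimum is 1 if the formula is satisfiable, and at least $2^\ell+1$ otherwise. A ratio of $2^\ell$ therefore decides satisfiability.

For $\ell$ at least a suitable polynomial in $m$, the input length satisfies $\ell\le N\le Cm^\rho\ell$ with a constant $C$. Taking $\ell=m^j$ for a large constant $j$ gives $N^{1-\varepsilon}\le\ell$ for large $m$. This proves part 3.

For part 2, suppose that an algorithm has ratio $2^{\theta(N)N/\log^\rho N}$ with $\theta(N)\to0$. Fix $\delta>0$ and take $\ell=\lceil2^{\delta m}\rceil$. Then $\log N\ge\delta m$, so for large $m$,

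$$\frac{\theta(N)N}{\log^\rho N}\le\frac{C\,\theta(N)}{\delta^\rho}\,\ell\le\ell.$$

We decide satisfiability in time $N^{O(1)}=2^{O(\delta m)}\operatorname{poly}(m)$, where the constant in the exponent is independent of $\delta$. This contradicts ETH.

*Bounded entries.* Take $M=1$ and $K=m^j$ disjoint copies of the formula's network, and again add 1 to the energy. The copies together have side $O(m\sqrt K)$, so $n=O(m^2K)$. The minimum is either 1 or at least $K+1$. For large $j$ and $m$ we have $n^{1-\varepsilon}\le K$. ∎

**Lemma A.4.** Part 1 of Definition 2.1 holds for arbitrary energies with $\rho=1$. It holds with $\rho=2$ on graphs excluding a fixed minor.

*Proof.* Put $r=\lceil(2/\varepsilon)\log^\rho N\rceil$. Call a term *heavy* if some entry has absolute value at least $2^{N/r}$. There are at most $r$ heavy terms, and they involve at most $2r$ nodes.

Minimize their sum exactly and label the other nodes arbitrarily. For $\rho=1$, enumeration examines $|L|^{2r}=N^{O(1)}$ labelings. For $\rho=2$, we use [17]: a graph on $j$ nodes excluding a fixed minor has a tree decomposition of width $O(\sqrt j)$, computable in polynomial time. Dynamic programming then takes $|L|^{O(\sqrt r)}N^{O(1)}=N^{O(1)}$ time.

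The other terms sum to at most $N2^{N/r}$ in absolute value on every labeling. The optimal measure is at least 1, so the ratio is at most $1+2N2^{N/r}$. This is at most $2^{\varepsilon N/\log^\rho N}$ for large $N$. Smaller instances are solved exactly. ∎

### A.3 Structure of Grid Models

Throughout this subsection the model is not of chain type. For each direction $d$, some function $\varphi_{g,t}$ with $g\in\Gamma_d$ is thus nonconstant.

Write $a\equiv_db$ if $a=b$ or $(a,b)$ is not $d$-active. This is an equivalence relation with at least two classes. The *$d$-view* of a pair is the ordered pair of its two classes. For $g\in\Gamma_d$, the number $\Delta_g(s,t)$ depends only on the $d$-view of $s$ and the $(-d)$-view of $t$.

**Lemma A.5.**

1. For any two nonconstant functions on a set, there are two elements on which both functions differ. In particular, any two directions have a common active pair.
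2. If $s$ is $d$-active and $\chi\colon L\to\mathbb Z$ is nonconstant, there are $g\in\Gamma_d$ and $t$ with $\chi[t]>0$ and $\Delta_g(s,t)\ne0$.
3. Let a lattice path have steps $d_1,\dots,d_j$, where $j\ge2$. If $s$ is $d_1$-active and $t$ is $(-d_j)$-active, the path carries a signal from $s$ to $t$ or to $\bar t$.

*Proof.* For part 1, choose $a,b$ with $\chi(a)\ne\chi(b)$. If $\psi(a)=\psi(b)$, choose $c$ with a different value of $\psi$. Then $c$ and one of $a,b$ work.

For part 2, choose $g\in\Gamma_d$ with $\varphi_{g^\top,s}$ nonconstant, and apply part 1 to this function and $\chi$.

For part 3, start with $s_0=s$. Given a $d_i$-active $s_{i-1}$ with $i<j$, apply part 2 with a nonconstant $\chi=\varphi_{g,r}$, where $g\in\Gamma_{d_{i+1}}$. Reverse the resulting pair if necessary. This extends the signal by a $d_{i+1}$-active pair $s_i$. For $i=j-1$ we may take $r=t$, and then $t$ or $\bar t$ completes the signal. ∎

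A *switch* consists of two lattice paths, possibly equal, from a point $u$ to a point $v$. One carries a signal from a pair $s$ to a pair $t$, and the other a signal from $s$ to $\bar t$. We also require a ray from $u$ in a direction in which $s$ is active, and a ray from $v$ in a direction in which $t$ is active. The rays must be disjoint and meet the paths only at their origins.

**Lemma A.6.** A grid model that is of neither chain nor matching type and has no switch is of cut type.

*Proof.* Call a $d$-active pair *$d$-open* if some pair with the same $d$-view is also active in another direction. Put

$$\Psi_d=\{\varphi_{g,t}:g\in\Gamma_d,\ t\text{ is }d\text{-active}\}.$$

This set is closed under negation. A pair $s$ is $d$-active if and only if $\psi[s]\ne0$ for some $\psi\in\Psi_d$. For the forward implication, apply Lemma A.5(2) with a nonconstant $\chi=\varphi_{g,r}$, $g\in\Gamma_d$.

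*Step 1: signs across an edge.* Fix $d\in\{\rightarrow,\uparrow\}$. Let $X$ and $Y$ consist of the nonconstant members of $\bigcup_{e\ne d}\Psi_e$ and $\bigcup_{e\ne-d}\Psi_e$, respectively. For $\chi\in X$ and $\psi\in Y$, consider the numbers

$$\Delta_g(s,t)\qquad\text{with }g\in\Gamma_d,\ \chi[s]>0,\ \psi[t]>0. \tag{3}$$

By Lemma A.5(1), some $d$-active $s$ has $\chi[s]>0$. By Lemma A.5(2), the numbers (3) belonging to any such $s$ are not all zero.

The numbers (3) cannot take both signs. To see this, write $\chi=\varphi_{g',r}\in\Psi_e$ and $\psi=\varphi_{g'',r'}\in\Psi_{e'}$, where $r$ is $e$-active and $r'$ is $e'$-active. Consider the path $p+e,\ p,\ p+d,\ p+d+e'$. A positive number in (3) gives a signal $r,s,t,r'$ along it, and a negative one gives a signal $r,s,\bar t,\bar r'$. Since $e\ne d$ and $e'\ne-d$, the outward rays in directions $e$ and $e'$ lie on opposite sides of the perpendicular bisector of the middle edge. Both signs would thus give a switch.

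Let $\omega(\chi,\psi)\in\{\pm1\}$ be the sign of the nonzero numbers in (3). It changes when either argument is negated. Suppose that $\chi,\chi'\in X$ and that $\chi[s]>0$ and $\chi'[s']>0$ for two $d$-active pairs with the same $d$-view. The corresponding collections (3) share a nonzero number, so

$$\omega(\chi,\cdot)=\omega(\chi',\cdot). \tag{4}$$

For arbitrary $\chi,\chi'\in X$, we claim that (4) holds up to a global sign. Define $\hat\chi$ on the classes of $\equiv_d$ as follows. If $\chi$ is constant on a class, use its value, and otherwise use a new symbol unique to that class. Both $\hat\chi$ and $\hat\chi'$ are nonconstant. By Lemma A.5(1), both differ on some classes $A\ne A'$. There are then $s,s'\in A\times A'$ with $\chi[s]\ne0$ and $\chi'[s']\ne0$. Applying (4) to $\pm\chi$ and $\pm\chi'$ proves the claim.

Consequently $\omega(\chi,\psi)=\alpha(\chi)\beta(\psi)$ for sign functions $\alpha,\beta$. For a $d$-open pair $s$, choose $s'$ with the same $d$-view and $\chi\in X$ with $\chi[s']>0$, and put $\sigma_d(s)=\alpha(\chi)$. By (4) this does not depend on the choices. Define $\sigma_{-d}$ from $\beta$ symmetrically. For all four directions $d$ we now have:

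- **(a)** $\sigma_d(s)$ depends only on the $d$-view of $s$, and $\sigma_d(\bar s)=-\sigma_d(s)$.
- **(b)** $\sigma_d(s)\sigma_{-d}(t)\Delta_g(s,t)\ge0$ for $g\in\Gamma_d$, $d$-open $s$ and $(-d)$-open $t$.
- **(c)** If $s,s'$ are $d$-open and $\chi[s],\chi[s']>0$ for some $\chi$ in any $\Psi_e$, then $\sigma_d(s)=\sigma_d(s')$.

Only (c) with $e=d$ needs a further argument. In that case $\chi=\varphi_{g,t}$ with $t$ active in both $d$ and $-d$. By (b), both signs equal $\sigma_{-d}(t)$.

*Step 2: signs at a node.* For $d\ne e$, we claim that $\kappa_{d,e}=\sigma_d(s)\sigma_e(s)$ is the same for all pairs $s$ active in both directions. The product is unchanged by reversal. Given two such pairs $s,s'$, choose $\chi\in\Psi_d$ with $\chi[s]>0$ and $\psi\in\Psi_e$ with $\psi[s']>0$. Choose a pair $r$ with $\chi[r]\ne0$ and $\psi[r]\ne0$. It is active in both directions. By (c), the product for $r$ equals that for $s$ and that for $s'$.

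Consider a signal $s_0,\dots,s_j$ along a path with steps $d_1,\dots,d_j$, where $s_0$ is $d_1$-open and $s_j$ is $(-d_j)$-open. Each interior pair is active in the two directions of its path neighbors. Applying (b) to every edge gives

$$\sigma_{d_1}(s_0)\,\sigma_{-d_j}(s_j)=\prod_{i=1}^{j-1}\kappa_{-d_i,d_{i+1}}. \tag{5}$$

*Step 3: a common sign.* Let $d,e$ be perpendicular. Choose $s$ active in $d$ and $-d$, and $t$ active in $e$ and $-e$. The paths with steps $d,d,e,e$ and $d,e,d,e$ have the same endpoints. Each carries a signal from $s$ to $t$ or $\bar t$. The two signals end in the same pair, since otherwise they would form a switch with rays in directions $-d$ and $e$. Comparing (5) for the two paths gives

$$\kappa_{d,-d}\,\kappa_{-d,e}\,\kappa_{e,-e}=\kappa_{-e,d}. \tag{6}$$

The model is not of matching type, so some pair $s_*$ is active in three directions, say $d,-d,e$. Put $\gamma_i=\sigma_i(s_*)$ for these three, and put $\gamma_{-e}=\gamma_e\kappa_{e,-e}$. Then $\kappa_{i,j}=\gamma_i\gamma_j$ for all distinct directions $i,j$. Four of these six equations hold by definition. The other two follow from (6) and from (6) with $d$ replaced by $-d$.

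Thus $\sigma(s)=\gamma_d\sigma_d(s)$ is independent of the direction $d$ in which $s$ is open. Put $\eta_d=\gamma_d\gamma_{-d}$.

*Step 4: blocks.* Call two labels *twins* if they are equivalent in all directions. Call a pair *$d$-private* if it is $d$-active but not $d$-open. A $d$-active pair is $d$-private exactly when all labels in its two $\equiv_d$-classes are equivalent in each of the other three directions.

Put $a\sim b$ if $a,b$ are twins or form a private pair. Suppose that $(a,b)$ is $d$-private and $(b,c)$ is $e$-private. If $e\ne d$, then $c\equiv_db$, and privacy of $(a,b)$ gives $c\equiv_eb$, a contradiction. So $e=d$, and $a,c$ are twins or form a $d$-private pair. Hence $\sim$ is an equivalence relation, and its classes satisfy property 1 of the cut type. We take them as blocks.

A pair inside a block is open in no direction. A pair between blocks is open in every direction in which it is active, and there is such a direction. Thus $\sigma$ is defined exactly on the pairs between blocks. For these, (b) gives

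$$\eta_d\,\sigma(s)\sigma(t)\,\Delta_g(s,t)\ge0\qquad(g\in\Gamma_d). \tag{7}$$

Next, $\sigma(a,b)$ depends only on the blocks of $a$ and $b$. Twins are interchangeable by (a). Let $(a,a')$ be $d$-private, and let $b$ lie outside their block. The $\equiv_d$-classes of $a$ and $a'$ contain only their twins. Hence $(a,b)$ and $(a',b)$ are $d$-active, and so $d$-open. There is therefore $b'\equiv_db$ such that $(a,b')$ is active in some direction $e\ne d$. Comparing $d$-views, then $e$-views, then $d$-views gives

$$\sigma(a,b)=\sigma(a,b')=\sigma(a',b')=\sigma(a',b).$$

The second argument is handled by reversal.

*Step 5: the order.* Define

$$h=\sum_d\eta_d\sum_{g\in\Gamma_d}\ \sum_{t:\,\sigma(t)=1}\varphi_{g,t}.$$

Let $\sigma(s)=1$. By (7), every summand of $h[s]$ is nonnegative. Choose a direction $d$ in which $s$ is active. Then $\Delta_g(s,t)\ne0$ for some $g\in\Gamma_d$ and some $d$-active $t$. This $t$ is also $(-d)$-active, so $\sigma(t)$ is defined, and $t$ or $\bar t$ contributes a positive summand. Hence $h[s]>0$.

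Choose one representative of each block, and order the blocks by the values of $h$ on them. A pair goes from a lower block to a higher block exactly when its sign is 1. Now (7) is property 2 of the cut type. ∎

### A.4 Tractable Grid Models

For any labels $a_0,b_0$, we may replace $g\in\Gamma_d$ by

$$g(a,b)-g(a,b_0)-g(a_0,b)+g(a_0,b_0) \tag{8}$$

and absorb the difference into the unary terms. This preserves $\Delta_g$. The new interaction depends only on the $\equiv_d$-class of $a$ and the $\equiv_{-d}$-class of $b$. It vanishes if $a\equiv_da_0$ or $b\equiv_{-d}b_0$.

**Chain type.** After (8), all horizontal or all vertical terms vanish. Dynamic programming solves the remaining paths.

**Cut type.** Apply (8). Once the block $B$ of a pixel is chosen, its label within $B$ affects only its unary term and its edge in direction $d(B)$. If that edge would leave the grid, we minimize the unary term over $B$. For an edge from $p$ to $q=p+d$, define

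$$\tilde f_{pq}(B,C)=\min_{a\in B,\ b\in C}\Big(w\,g(a,b)+[d(B)=d]\,f_p(a)+[d(C)=-d]\,f_q(b)\Big).$$

These terms give an equivalent energy whose labels are blocks.

Suppose that $\eta_d=1$, $B<B'$ and $C<C'$. Take minimizers $(a,b')$ for $(B,C')$ and $(a',b)$ for $(B',C)$. Exchanging $b$ and $b'$ leaves the sum of the unary parts unchanged, and $g(a,b)+g(a',b')\le g(a,b')+g(a',b)$. Thus $\tilde f_{pq}$ is submodular. For $\eta_d=-1$, starting from $(B,C)$ and $(B',C')$ shows that it is supermodular.

Reverse the block order at each pixel $(i,j)$ with $\eta_\rightarrow^i\eta_\uparrow^j=-1$. All terms become submodular, and a minimum cut solves the problem [12, 13].

**Matching type.** We may assume that the model is not of chain type. Represent each label by the 4-tuple of its classes. No coordinate is constant, and any two tuples differ in at most two coordinates. We claim that some tuple $z$ differs from every label in at most one coordinate.

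By Lemma A.5(1), there are labels $a,b$ that differ in coordinates 1 and 2. Let $z_3,z_4$ be their common remaining coordinates. Likewise, take $c,c'$ differing in coordinates 3 and 4, with common coordinates $z_1,z_2$.

Every label differs from $a$ or $b$ in coordinate 1, so it deviates from $z$ in at most one of coordinates 3 and 4. Symmetrically, it deviates in at most one of coordinates 1 and 2. It follows that one of $c,c'$ deviates only in coordinate 3, and the other only in coordinate 4. A label deviating in coordinate 3 or 4 therefore differs from $c$ or $c'$ in both. It must then agree with $z$ in coordinates 1 and 2. This proves the claim.

Say that a label *points* in the direction in which it deviates from $z$, choosing any direction if there is none. Some label points in each direction. Apply (8) with $a_0\in z_d$ and $b_0\in z_{-d}$. A pairwise term now vanishes unless its endpoints point at each other.

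For an edge $pq$, let $m_p$ be the least unary cost of a label at $p$ pointing to $q$, and define $m_q$ likewise. Let $m_{pq}$ be the least value of $f_p+f_q+f_{pq}$ when the two point at each other, and put $\delta=\max\{0,m_{pq}-m_p-m_q\}$. Build a gadget from:

- the edge $pq$, with cost $m_{pq}$;
- a new vertex joined to $p$ and $q$ at costs $m_p$ and $m_q$;
- a second new vertex joined to them at costs $m_p+\delta$ and $m_q+\delta$.

Within this gadget, the cheapest matchings covering neither pixel, only $p$, only $q$, and both cost $0$, $m_p$, $m_q$ and $m_{pq}$. For each direction leaving the grid, attach a pendant vertex at the least corresponding unary cost.

Once every pixel has chosen its direction, the energy separates over the gadgets. Its minimum is thus the least cost of a matching that covers all pixels, which can be found in polynomial time [18]. ∎

### A.5 Proofs of the Theorems

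**Proof of Theorem 5.3.** Section A.4 handles the three tractable types. Any other model has a pair $s_*$ active in three directions and, by Lemma A.6, a switch.

Take a network of side $k$ and magnify its drawing by a large constant. Make two kinds of local changes.

1. Near each network vertex, reroute its at most three paths, preserving their cyclic order, so that they leave in directions in which $s_*$ is active.
2. Remove a straight stretch from each path and put a translate of the switch there. Follow its two rays out of a square containing the switch, and join them to the two cut ends by disjoint lattice paths around that square.

There are finitely many local patterns, so a constant magnification makes room for all of them.

Each path now consists of an initial part, the switch, and a final part. Let $s,t$ be the pairs of the switch. By Lemma A.5(3), the initial part carries a signal from $s_*$ to $s$ or $\bar s$. The final part carries one from $t$ or $\bar t$ to $\bar s_*$. Whichever cases occur, one of the two signals of the switch connects them, after reversing all its pairs if necessary.

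This is a layout in a grid with $O(k^2)$ nodes. Lemmas A.3 and A.4 complete the proof. ∎

**Proof of Theorem 5.4.** A submodular or supermodular $\Gamma$ is of cut type with singleton blocks.

Conversely, a pair is now active either in all directions or in none. In the chain and matching types, every $\Delta_g$ therefore vanishes. In the cut type, pairs inside a block are inactive, so any label order refining the block order makes $\Gamma$ submodular or supermodular.

If $\Gamma$ is neither, Lemma A.6 thus provides a switch. Follow its first signal from $s$ to $t$. Then follow its second signal backwards with all pairs reversed, from $t$ to $\bar s$. The two lattice paths have the same endpoints, so the total length $j$ is even. All directions allow the same interactions, so this sequence is a signal along any path of length $j$. Going back and forth over its first step extends it to every larger even length.

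Magnify the drawing of a network by the factor $j\ge2$. The subdivision becomes induced, and each of its paths has even length at least $j$. This is a layout for which Lemma A.2 gives a common weight on all edges. Apply Lemmas A.3 and A.4. ∎

**Proof of Theorem 5.1.** Dynamic programming handles bounded treewidth, and minimum cut handles submodular $\Gamma$.

Otherwise there is a signal from some pair to its reversal along a path of fixed length. If $\Gamma$ is not supermodular, the preceding proof supplies it. If $\Gamma$ is supermodular, let $s$ consist of the first and last labels. Then $\Delta_g(s,s)$ is the sum of $\Delta_g(r,t)$ over all increasing pairs $r,t$ of consecutive labels. These summands are nonpositive. For some $g$ they are not all zero, because $\Gamma$ is not submodular. Hence $\Delta_g(s,\bar s)>0$, which is a signal of length one.

Subdividing every edge of a network to this fixed length gives a layout of linear size. Its graph is subcubic, and it is planar if the network is.

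Graphs excluding a fixed planar minor have bounded treewidth [19], and a subcubic minor is always a topological minor. So $\mathcal G$ contains all planar subcubic graphs, and Lemma A.3 applies with $\rho=2$. If $\mathcal G$ contains all subcubic graphs, it also applies with $\rho=1$. If $\mathcal G$ omits a subcubic graph, it excludes that graph as a minor. In each case Lemma A.4 gives the matching upper bound. ∎

**Proof of Theorems 3.1 and 4.1 and Corollary 5.5.** Fix a label $a_0$, put $g(a,b)=[a=a_0][b=a_0]$, and take $\Gamma=\{g,-g\}$. This set is neither submodular nor supermodular. Theorem 5.1 for the class of all graphs gives the lower bounds of Theorem 3.1. The layouts in the proof of Theorem 5.4, with unused nodes deleted, are subcubic subgraphs of the grid. Lemma A.3 then gives the completeness and the lower bounds of Theorem 4.1. Lemma A.4 gives both upper bounds for arbitrary tables.

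Every hard case was obtained through Lemma A.3, so Corollary 5.5 follows as well. ∎
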